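\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}\def\FF{\mathbb{F}}\def\HH{\mathbb{H}}\def\II{\mathbb{I}}
\def\LL{\mathbb{L}}\def\RR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cQ{\mathcal{Q}}\def\cR{\mathcal{R}}\def\cT{\mathcal{T}}\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}\def\cZ{\mathcal{Z}}
\def\al{\alpha}\def\be{\beta}\def\ga{\gamma}\def\ep{\epsilon}
\def\ka{\kappa}\def\la{\lambda}\def\si{\sigma}
\def\Gap{\operatorname{Gap}}

\begin{document}

\title{When the mean determines the state: limits of the extended Lagrange multiplier method for mean-field control with random coefficients}
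\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiong and Xu treat the mean-field stochastic linear quadratic control problem with bounded random coefficients by first minimizing the cost over the controls with a prescribed mean path, using an extended Lagrange multiplier. We show that this inner problem may leave nothing to minimize, because the mean path can determine the whole state process. This happens on all horizons for some drift matrix $A$, and then for a Baire generic one, if and only if the reciprocal of the smallest eigenvalue of $\EE[BB^\top]$ is integrable on no time interval. Here $B$ multiplies the control in the drift. We next consider the conditional mean-field problem, to which they propose to extend the method. If the control does not enter the common noise term, the same collapse occurs for a generic common noise coefficient, whatever $B$ is. Finally, for a class of scalar conditional problems with a constant prescribed mean, we find the sharp trade-off between the norm of a multiplier and its duality gap. In a time-homogeneous example, the best gap for norm at most $M$ has exact order $1/\log\log M$, even when generalized multipliers of any fixed finite order are allowed.
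\end{abstract}

\noindent\textbf{Keywords}: Extended Lagrange multiplier, mean-field control, random coefficient, common noise, left invertibility, duality gap.

\noindent\textbf{AMS Subject Classification}: 49N10, 49N15, 60H10, 93E20.

\section{Introduction}

Let $W(\cdot)$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, let $\FF=\{\cF_s\}$ be its augmented filtration, and fix $T>0$ and $x\in\RR^n$. The mean-field stochastic linear quadratic (MFSLQ) problem with random coefficients has the state equation
\begin{equation}\label{state}
\begin{cases}
dX(s)=[AX+A_1\EE X+Bu]ds+[CX+C_1\EE X+Du]dW(s),\\
X(0)=x,
\end{cases}
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(u)=\EE\Big\{\int_0^T\big(\langle QX,X\rangle+\langle Q_1\EE X,\EE X\rangle+\langle Ru,u\rangle\big)ds+\langle GX(T),X(T)\rangle\Big\}.
\end{equation}
The coefficients are bounded and adapted. The control $u$ ranges over the space $\cU$ of square integrable adapted $\RR^m$-valued processes, and $X^u$ denotes its state.

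Xiong and Xu \cite{XX} approach this problem through the identity
\begin{equation}\label{decomp}
\inf_{u\in\cU}J(u)=\inf_{\al\in\LL_0^2}\ \inf\{J(u):\ \EE X^u=\al\},
\end{equation}
where $\LL^2_0$ is the set of attainable mean paths in $\LL^2=L^2([0,T];\RR^n)$. The inner problem has a unique minimizer $u^*_\al$. Write $X^u_\al$ and $\hat J_\al(u)$ for the state and the cost obtained when $\EE X$ is replaced by $\al$ in (\ref{state}) and (\ref{cost}). For $\la\in\LL^2$, let $u_{\al,\la}$ be the minimizer over $\cU$ of
\begin{equation}\label{lagr}
J_\al(u,\la)=\hat J_\al(u)+2\langle\la,\EE X_\al^u-\al\rangle_{\LL^2}.
\end{equation}
It can be computed from the stochastic Riccati equation solved by Tang \cite{Tang}. The first step of the method is thus the following (see \cite[Lemma 2.7]{XX}).

\medskip
\textbf{Problem 1}: {\em Given $\al\in\LL^2_0$, find $\la\in\LL^2$ such that $u_{\al,\la}=u^*_\al$. Such a $\la$ is called an extended Lagrange multiplier (ELM).}
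\medskip

The second step, Problem 2, is the minimization over $\al$. The method is attractive because a mean path appears to be a much smaller object than an adapted control. We ask how far this is true, and how large the multipliers must be when it fails.

For deterministic coefficients, the state splits into its mean and a centered part, and the mean obeys an ordinary differential equation driven by $\EE u$; see Yong \cite{Yong}. Prescribing the mean then leaves $u-\EE u$ completely free. There is a similar splitting for the conditional mean given a sub-filtration, provided that the coefficients are adapted to that sub-filtration; see Pham \cite{Pham} and Mei, Wei and Yong \cite{MWY}. Another decomposition of conditional problems is proposed in \cite{HFG}. In their concluding section, Xiong and Xu suggest that the ELM method can remove the adaptedness assumption of \cite{Pham,MWY}. Recently, Wei and Yong \cite{WY} studied feedback strategies for random coefficients by operator-valued equations, without freezing the mean.

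Multipliers in stochastic LQ control have been studied for finitely many constraints \cite{GHLK,SXZ} and for terminal state constraints \cite{BSX,ZZ}. Fritz John conditions for constrained mean-field control appear in \cite{BWY}. We know of no earlier result on when the constraint in (\ref{decomp}) determines the state, or on the size of approximate multipliers for a conditional mean constraint.

This article contains three results. First, we find a necessary and sufficient condition on $B$ for the existence of a bounded adapted $A$ such that the mean path determines the state on every horizon. Under this condition the property is generic in $A$. If no control is redundant, the inner problem in (\ref{decomp}) then has one feasible point, and Problem 2 is the original problem in other coordinates. Second, we show that the conditional problem with uncontrolled common noise collapses generically for every $B$. In the scalar case, if the exposure to the common noise is independent of that noise, the conditional mean always determines the average state at each level of exposure. Third, we give matching upper and lower bounds for the duality gap in a class of scalar conditional problems with a constant prescribed mean. In one of them, a gap of $\ep$ requires a multiplier whose norm is doubly exponential in $1/\ep$.

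Several ideas come from elsewhere. The property we study is a form of left invertibility, with the mean as output. Generating all powers of a parameter by repeated differentiation along a common input is familiar from ensemble control and observability \cite{LK,Chen}. Lemma \ref{norris} is a mean-square version of Norris's lemma \cite{Norris}; see also \cite{Hairer}. Exponents of the form $2^{-k}$ occur in Sturm's error bounds for matrix inequalities \cite{Sturm}, and the function $\cE_0$ below is a squared distance function in the sense of regularization theory \cite{Hofmann}. Proving genericity by rapidly oscillating perturbations is a standard device.

Section \ref{sec2} states the results. Sections \ref{sec3} and \ref{sec4} treat the collapse without and with a common noise, Section \ref{sec5} treats the size of multipliers, and Section \ref{sec6} concludes. The letter $K$ denotes a positive constant that may change between occurrences, and $\asymp$ means equality up to such constants.

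\section{Main results}\label{sec2}

Adapted processes are taken progressively measurable. For a Euclidean space $\HH$ we use the following spaces.
\begin{itemize}
\item $L^2_\FF(\HH)$: the adapted $\HH$-valued processes with $\|\phi\|^2=\EE\int_0^T|\phi|^2ds<\infty$. Thus $\cU=L^2_\FF(\RR^m)$.
\item $L^\infty_\FF(\HH)$: the Banach space of essentially bounded adapted processes.
\item $\cA_\theta$, $0<\theta<1$: the closure in $C^\theta([0,T];L^\infty(\Omega;\RR^{n\times n}))$ of the bounded adapted processes with uniformly Lipschitz paths.
\end{itemize}
Our standing assumptions are those of \cite{XX}.
\begin{itemize}
\item[\textbf{(H1):}] $A,A_1,C,C_1\in L^\infty_\FF(\RR^{n\times n})$ and $B,D\in L^\infty_\FF(\RR^{n\times m})$.
\item[\textbf{(H2):}] The adapted processes $Q,Q_1,R$ and the $\cF_T$-measurable matrix $G$ are bounded and positive semi-definite, and $R\ge\delta I_m$ for some $\delta>0$.
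\end{itemize}

We call the system (\ref{state}) {\em rigid} if, for all $\tau\in(0,T]$ and $u,u'\in\cU$,
\[
\EE X^u=\EE X^{u'}\ \text{ on }[0,\tau]\quad\Longrightarrow\quad X^u=X^{u'}\ \text{ on }[0,\tau],\ \text{a.s.}
\]
Let $\mu(s)$ be the smallest eigenvalue of $\Gamma(s)=\EE[B(s)B(s)^\top]$, and put $1/0=\infty$.

\begin{theorem}\label{thmA}
Fix $A_1,B,C,C_1,D$ as in (H1). The following are equivalent.

i) The system is rigid for some $A\in L^\infty_\FF(\RR^{n\times n})$.

ii) The $A$ for which it is rigid form a dense $G_\delta$ subset of $L^\infty_\FF(\RR^{n\times n})$.

iii) $\int_I\mu(s)^{-1}ds=\infty$ for every interval $I\subset[0,T]$ of positive length.
\end{theorem}

Condition iii) holds when $B$ is deterministic and $m<n$. It also holds when one coordinate of the drift contains no control, as for the double integrator. In that case the perturbation of $A$ can be almost Lipschitz.

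\begin{theorem}\label{thmH}
Fix $A_1,B,C,C_1,D$ as in (H1), and suppose that $e^\top B\equiv0$ for a constant unit vector $e$. For each $\theta\in(0,1)$, the $A\in\cA_\theta$ for which the system is rigid form a dense $G_\delta$ subset of $\cA_\theta$.
\end{theorem}

Rigidity has the following effect on the decomposition (\ref{decomp}).

\begin{corollary}\label{corA}
Assume (H1), (H2), rigidity, and $\ker B\cap\ker D=\{0\}$ a.e.

i) The map $\al\mapsto u^*_\al$ is a bijection from $\LL^2_0$ onto $\cU$. It does not depend on $Q,Q_1,R,G$.

ii) For each $\al\in\LL^2_0$, the set $\{u_{\al,\la}:\la\in\LL^2\}$ is dense in $\cU$.

iii) The controls $u$ for which Problem 1 with $\al=\EE X^u$ is solvable form a meagre subset of $\cU$.
\end{corollary}

\begin{remark}
Here is an explicit rigid system. Let $n=m=1$, $B=C=0$ and $D=1$. Choose random variables $\zeta_j$ with $|\zeta_j|\le1$ whose span is dense in $L^2(\cF_T)$, and a Borel partition $\{S_j\}$ of $[0,T]$ such that each $S_j$ meets each interval in positive measure. Put $A(s)=\EE[\zeta_j|\cF_s]$ for $s\in S_j$. If two states have the same mean on $[0,\tau]$, their difference $\xi$ satisfies $\EE[\zeta_j\xi(s)]=\EE[A(s)\xi(s)]=0$ for a.e. $s\in S_j\cap[0,\tau]$. By continuity, $\EE[\zeta_j\xi(s)]=0$ for all $s\le\tau$ and all $j$, so $\xi=0$ there.
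\end{remark}

\begin{remark}
At the optimal mean an ELM always exists. Comparing equations (2.1) and (2.8) of \cite{XX} shows that, in their notation, $\la=\EE Q_1\EE X^*+\EE[A_1^\top Y^*+C_1^\top Z^*]$ is one. Our results do not affect their maximum principle. They concern the step in which Problem 1 is solved for each $\al$ before the optimal mean is known. In particular, \cite[Theorem 4.2]{XX} applies only to those $\al$ for which an ELM exists.
\end{remark}

We now pass to the conditional problem. Let $W^0$ be a second real Brownian motion and let $\vartheta$ be uniform on $[0,2\pi]$, with $W,W^0,\vartheta$ independent. Let $\FF^0$ be generated by $W^0$ and $\FF^1$ by $(\vartheta,W)$. For the conditional problem, $\FF$ denotes $\FF^0\vee\FF^1$. Write $\EE^0=\EE[\,\cdot\,|\cF^0_T]$ and $\bar X(s)=\EE^0X(s)$, which equals $\EE[X(s)|\cF^0_s]$ for adapted $X$. The state equation is
\begin{equation}\label{cstate}
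dX=[AX+A_1\bar X+Bu]ds+[CX+C_1\bar X+Du]dW+[FX+F_1\bar X]dW^0,
\end{equation}
with $X(0)=x$ and $F,F_1\in L^\infty_\FF(\RR^{n\times n})$. The cost, the Lagrangian and rigidity are defined with $\bar X$ in place of $\EE X$, and $\al,\la$ now belong to $L^2_{\FF^0}(\RR^n)$.

\begin{theorem}\label{thmB}
Let (H1) hold and fix $F_1\in L^\infty_\FF(\RR^{n\times n})$.

i) The $F$ for which (\ref{cstate}) is rigid form a dense $G_\delta$ subset of $L^\infty_\FF(\RR^{n\times n})$.

ii) Let $F$ be any bounded $\FF^1$-adapted process. If $\bar X^u=\bar X^{u'}$ on $[0,\tau]$, then
\[
\EE^0\big[F(s)^k(X^u(s)-X^{u'}(s))\big]=0,\qquad k\ge0,\quad\text{a.e. }s\le\tau.
\]
When $n=1$, it follows that $\EE[X^u(s)-X^{u'}(s)\,|\,\cF^0_s\vee\si(F(s))]=0$ for a.e. $s\le\tau$.
\end{theorem}

Part ii) applies to smooth, time-homogeneous coefficients. We measure its effect on the multipliers in the scalar problem
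\begin{equation}\label{model}
\begin{cases}
dX(s)=u(s)ds+c(s)[X(s)-\bar X(s)]dW^0(s),\qquad X(0)=1,\\[1mm]
J(u)=\EE\displaystyle\int_0^T\big[f(c(s))X(s)^2+u(s)^2\big]ds,\qquad \al\equiv1,
\end{cases}
\end{equation}
where $f:[-1,1]\to[0,1]$ is a Borel function. One may think of agents with different exposures $c$ and holding costs $f(c)$, who must hold one unit on average. The ELM is then a clearing price. We impose the following condition on the exposure.
\begin{itemize}
\item[\textbf{(H3):}] The process $c$ is $\FF^1$-adapted with values in $[-1,1]$. The law $\nu$ of $c(s)$ has infinite support and does not depend on $s$. Its orthonormal polynomials $p_0=1,p_1,\dots$, with recurrence
\[
yp_k(y)=a_{k+1}p_{k+1}(y)+b_kp_k(y)+a_kp_{k-1}(y),\qquad a_0=0,
\]
satisfy $a:=\inf_{k\ge1}a_k>0$ and
\[
\EE[p_k(c(s))|\cF^1_t]=e^{-\ga_k(s-t)}p_k(c(t)),\qquad t\le s,
\]
where $0=\ga_0\le\ga_1\le\cdots$ and $L:=\sup_k(1+\ga_{k+1})/(1+\ga_k)<\infty$.
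\end{itemize}
The basic examples are
\begin{equation}\label{cos}
c(s)=\cos(\vartheta+\rho W(s)),\qquad\rho\in\{0,1\}.
\end{equation}
For these, $p_k(\cos y)=\sqrt2\cos ky$ for $k\ge1$, $a=1/2$, and $\ga_k=\rho^2k^2/2$. We write $f_k=\int fp_k\,d\nu$.

State constraints often call for multipliers that are distributions, so we allow these too. Put $\II^0=L^2_{\FF^0}(\RR)$ and $\|\cdot\|_0=\|\cdot\|$. Let $\II^{r+1}$ be the Hilbert space of processes
\[
y=\int_0^\cdot\be\,ds+\int_0^\cdot z\,dW^0,\qquad\be,z\in\II^r,\qquad\|y\|_{r+1}^2=\|\be\|_r^2+\|z\|_r^2.
\]
By induction, $\II^{r+1}$ embeds continuously in $\II^r$. A {\em multiplier of order $r$} is a bounded linear functional $\Lambda$ on $\II^r$, with norm $|\Lambda|$. Its duality gap is
\[
\Gap(\Lambda)=\hat J_\al(u^*_\al)-\inf\big\{\hat J_\al(u)+2\Lambda(\bar X^u_\al-\al):\ u\in\cU,\ \bar X_\al^u-\al\in\II^r\big\}.
\]
Order zero is the conditional version of the setting of \cite{XX}. In that case $\Gap(\la)\asymp\|u_{\al,\la}-u^*_\al\|^2$, as we shall see. Taking infima over multipliers of order $r$, define
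\[
\cE_r(M)=\inf_{|\Lambda|\le M}\Gap(\Lambda),\qquad
\cT_r(M)=\inf_\Lambda\Big\{\Gap(\Lambda)+\frac{|\Lambda|^2}{M^2}\Big\}.
\]

\begin{theorem}\label{thmC}
Consider (\ref{model}) under (H3). Then $u^*_\al=0$. For an integer $r\ge0$ and $M\ge1$, set
\[
\Phi_r(M)=\sum_{k\ge r}\frac{f_k^2}{\big(M^{2^{r-k}}+\ga_k\big)^2}.
\]
There is a constant $K$, independent of $M$ and $f$, such that
\begin{equation}\label{two}
K^{-1}\Phi_r(M)\le\cT_r(M)\le K\Big(\Phi_r(M)+M^{-2}\sum_{k<r}f_k^2\Big).
\end{equation}
\end{theorem}

Roughly speaking, multipliers of norm $M$ resolve polynomials in the exposure only up to degree $r+\log_2\log_2M$. In the next statement, functions that agree $\nu$-a.e. are identified, and the estimates hold as $M\to\infty$ with constants that may depend on $f$ and $r$.

\begin{corollary}\label{corC}
Consider (\ref{model}) under (H3), and fix $r\ge0$.

i) A multiplier of order $r$ with zero gap exists if and only if $f$ is a polynomial of degree at most $r$.

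ii) If $f$ is a polynomial of degree $d>r$, then $\cE_r(M)\asymp M^{-2/(2^{d-r}-1)}$. If $f$ is not a polynomial, then $\cE_r(M)\to0$, but $M^\ep\cE_r(M)\to\infty$ for every $\ep>0$.

iii) Let $c$ be given by (\ref{cos}) and let $f(y)=1/(5-4y)$. Then $\cE_r(M)\asymp(\log M)^{-2}$ if $\rho=0$, and $\cE_r(M)=(\log M)^{-2+o(1)}$ if $\rho=1$.

iv) Let $c$ be given by (\ref{cos}) and let $f=\mathbf 1_{(0,1]}$. Then
\[
\cE_r(M)\asymp\frac1{\log\log M}\quad\text{if }\rho=0,\qquad
\cE_r(M)\asymp\frac1{(\log\log M)^5}\quad\text{if }\rho=1.
\]
\end{corollary}

An exact ELM does exist if the constraint in (\ref{model}) is made unconditional, or if all agents have the same exposure (Remark \ref{parents}). The obstruction arises when the settings of \cite{XX} and \cite{Pham} are combined.

\section{Rigidity of the mean-field system}\label{sec3}

In this section there is no common noise. For $v\in\cU$, let $\xi=\xi^{A,v}$ solve
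\begin{equation}\label{var}
d\xi=(A\xi+Bv)ds+(C\xi+Dv)dW,\qquad\xi(0)=0.
\end{equation}
The usual estimates for linear equations give
\begin{equation}\label{est}
\sup_s\EE|\xi^{A,v}(s)|^2\le K\|v\|^2,\qquad
\sup_s\EE|\xi^{A,v}(s)-\xi^{A',v}(s)|^2\le K\|A-A'\|_\infty^2\|v\|^2,
\end{equation}
uniformly for $A,A'$ in bounded sets.

If $\EE X^{u+v}=\EE X^u$ on $[0,\tau]$, the mean-field terms cancel and $X^{u+v}-X^u=\xi^{A,v}$ there. Conversely, if $\EE\xi^{A,v}=0$ on $[0,\tau]$, then $X^u+\xi^{A,v}$ solves (\ref{state}) with control $u+v$ there. Hence rigidity means that
\begin{equation}\label{rig}
\EE\xi^{A,v}=0\text{ on }[0,\tau]\quad\Longrightarrow\quad\xi^{A,v}=0\text{ on }[0,\tau].
\end{equation}

For each rational $t\in[0,T]$, fix a countable set $\cZ_t$ of bounded random vectors that is dense in $L^2(\cF_t;\RR^n)$. For rationals $0\le t<\tau\le T$, $\zeta\in\cZ_t$ and an integer $N\ge1$, let $\cB=\cB(t,\tau,\zeta,N)$ be the set of $A\in L^\infty_\FF(\RR^{n\times n})$ for which some $v\in\cU$ satisfies
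\begin{equation}\label{bad}
\|v\|\le N,\qquad\EE\xi^{A,v}=0\text{ on }[0,\tau],\qquad\EE\langle\zeta,\xi^{A,v}(t)\rangle=1.
\end{equation}

\begin{lemma}\label{closed}
Each $\cB$ is closed. The union of these countably many sets is the set of $A$ for which the system is not rigid.
\end{lemma}

\begin{proof}
Let $A^j\to A$, and let $v_j$ satisfy (\ref{bad}) for $A^j$. Along a subsequence, $v_j$ converges weakly to some $v$. By (\ref{est}), $\xi^{A^j,v_j}(s)\to\xi^{A,v}(s)$ weakly in $L^2(\Omega)$ for every $s$. So (\ref{bad}) holds for $(A,v)$.

Clearly (\ref{bad}) contradicts (\ref{rig}). Conversely, suppose that (\ref{rig}) fails for $v$ and a horizon $\tau'$. By continuity, $\xi^{A,v}(t)\ne0$ for a rational $t<\tau'$. Choose a rational $\tau\in(t,\tau')$ and a $\zeta\in\cZ_t$ not orthogonal to $\xi^{A,v}(t)$. A multiple of $v$ then satisfies (\ref{bad}) for some $N$.
\end{proof}

{\em Proof of Theorem \ref{thmA}}: The implication ii) $\Rightarrow$ i) is clear.

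iii) $\Rightarrow$ ii). By Lemma \ref{closed} and Baire's theorem, it suffices to prove that each $\cB$ has empty interior. Choose a measurable unit eigenvector $e(s)$ of $\Gamma(s)$ for the eigenvalue $\mu(s)$. Whenever $\EE\xi^{A,v}=0$ on $[0,\tau]$, we have $\EE[A\xi^{A,v}]=-\EE[Bv]$ a.e. there. Since $\EE|B^\top e|^2=\mu$, this gives
\begin{equation}\label{key}
\big|\EE[e^\top A\xi^{A,v}]\big|^2\le\mu\,\EE|v|^2\qquad\text{a.e. on }[0,\tau].
\end{equation}

Suppose that $A$ is an interior point of $\cB$. For some $\eta>0$, all the adapted processes
\[
A^j(s)=A(s)+\eta\sin(js)\mathbf 1_{(t,\tau]}(s)\,e(s)\zeta^\top,\qquad j\ge1,
\]
belong to $\cB$. Let $v_j$ be corresponding controls in (\ref{bad}), let $\xi_j=\xi^{A^j,v_j}$, and put
\begin{equation}\label{phipsi}
\varphi_j(s)=\EE[e(s)^\top A(s)\xi_j(s)],\qquad\psi_j(s)=\EE\langle\zeta,\xi_j(s)\rangle.
\end{equation}
Applying (\ref{key}) to $A^j$, we get for every $\ep>0$
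\begin{equation}\label{osc}
\int_t^\tau\frac{|\varphi_j(s)+\eta\sin(js)\psi_j(s)|^2}{\mu(s)+\ep}\,ds\le N^2.
\end{equation}

The drift and diffusion coefficients of $\xi_j$ are bounded in $L^2_\FF(\RR^n)$. Pass to a subsequence along which they converge weakly. There is then an It\^o process $\xi$ such that $\xi_j(s)\to\xi(s)$ weakly in $L^2(\Omega)$ for every $s$. Consequently $\varphi_j$ and $\psi_j$ converge a.e. and boundedly, hence in $L^2(t,\tau)$, to functions $\varphi$ and $\psi$. Here $\psi=\EE\langle\zeta,\xi\rangle$ is continuous and $\psi(t)=1$. By the Riemann--Lebesgue lemma, the limit of (\ref{osc}) is
\[
\int_t^\tau\frac{\varphi^2+\eta^2\psi^2/2}{\mu+\ep}\,ds\le N^2.
\]
Letting $\ep\downarrow0$ shows that $1/\mu$ is integrable on an interval $[t,t+h]$ on which $\psi\ge1/2$. This contradicts iii).

i) $\Rightarrow$ iii). Suppose that $1/\mu$ is integrable on $I=[t,\tau]$, and let $A$ be arbitrary. We show that (\ref{rig}) fails. Define a linear operator on $\cU$ by
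\[
\cV v=\mathbf 1_I\,B^\top\Gamma^{-1}\EE[A\xi^{A,v}].
\]
For $y\in\RR^n$ we have $\EE|B^\top\Gamma^{-1}y|^2=y^\top\Gamma^{-1}y\le|y|^2/\mu$. Thus $\|\cV v\|^2\le K\|v\|^2\int_I\mu^{-1}ds$, with $K$ independent of $I$. After shrinking $I$, we may assume that $t>0$ and $\|\cV\|<1$.

Let $\chi=\arctan W(t)$, and let $e_1$ be the first coordinate vector. For each $s\in I$, the $n+1$ vectors $\EE[\chi^iB(s)B(s)^\top]e_1$, $0\le i\le n$, are linearly dependent. Choose measurably a unit vector $(\pi_0(s),\dots,\pi_n(s))$ giving a linear relation among them, and put
\[
w(s)=\mathbf 1_I(s)\Big(\sum_{i=0}^n\pi_i(s)\chi^i\Big)B(s)^\top e_1.
\]
Then $w\in\cU$ and $\EE[Bw]=0$. Moreover $Bw$ is not the zero process. Indeed, the polynomial factor is a.s. nonzero because $\chi$ has no atoms, and $\EE|B^\top e_1|^2\ge\mu>0$ a.e. on $I$.

Let $v$ solve $v=w-\cV v$, and write $\xi=\xi^{A,v}$. Since $v$ vanishes outside $I$, we have $\xi=0$ on $[0,t]$. On $I$,
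\[
\EE[A\xi+Bv]=\EE[A\xi]+\EE[Bw]-\Gamma\Gamma^{-1}\EE[A\xi]=0.
\]
Hence $\EE\xi=0$ on $[0,\tau]$. If $\xi$ vanished on $I$, we would have $v=w$, and the drift $Bw$ in (\ref{var}) would vanish. This is false, so (\ref{rig}) fails.
\qed

\medskip
{\em Proof of Theorem \ref{thmH}}: Each $\cB\cap\cA_\theta$ is closed in $\cA_\theta$. Suppose that one of them has an interior point $A$. By density, we may take $A$ with uniformly Lipschitz paths. Fix $\theta'\in(\theta,1)$. The processes
\[
A^j(s)=A(s)+j^{-\theta'}\sin\big(j(s-t)^+\big)\,e\zeta^\top
\]
converge to $A$ in $\cA_\theta$, so they belong to $\cB$ for large $j$. Define $\xi_j,\varphi_j,\psi_j$ as in (\ref{phipsi}), with $e(s)=e$. Since $e^\top B=0$, we have
\begin{equation}\label{hold}
\varphi_j(s)+j^{-\theta'}\sin(j(s-t))\psi_j(s)=0\qquad\text{on }[t,\tau].
\end{equation}
Let $\be_j$ be the drift of $\xi_j$. On $[t,\tau]$, It\^o's formula gives
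\[
\varphi_j'=\EE[e^\top\dot A\xi_j+e^\top A\be_j],\qquad\psi_j'=\EE\langle\zeta,\be_j\rangle.
\]
So $\varphi_j$ and $\psi_j$ are bounded in $H^1(t,\tau)$. Differentiating (\ref{hold}), we find that $j^{1-\theta'}\cos(j(s-t))\psi_j(s)$ is bounded in $L^2(t,\tau)$. But $\psi_j(t)=1$ and the $H^1$ bound imply $\psi_j\ge1/2$ on an interval independent of $j$, a contradiction. Baire's theorem completes the proof.
\qed

\medskip
{\em Proof of Corollary \ref{corA}}: Put $\cR v=\EE\xi^{A,v}$. If $\cR v=0$, then $\xi^{A,v}=0$ by rigidity. Hence $Bv=Dv=0$, and so $v=0$. Thus $\cR$ and $u\mapsto\EE X^u$ are injective, and $\al\mapsto u^*_\al$ is the inverse of the latter map. This proves i).

The quadratic part of $\hat J_\al$ is $\langle\cQ u,u\rangle$, where the bounded self-adjoint operator $\cQ\ge\delta$ does not depend on $\al$. Therefore
\[
u_{\al,\la}=u_{\al,0}-\cQ^{-1}\cR^*\la.
\]
As $\cR$ is injective, $\cR^*$ has dense range, and ii) follows.

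Both $\cR$ and $u\mapsto\EE X^u$ send bounded sets to bounded subsets of $H^1$, so they are compact as maps into $\LL^2$. Also, $\al\mapsto u_{\al,0}$ is continuous on $\LL^2$. If $\la$ solves Problem 1 for $\al=\EE X^u$, then $u=u_{\EE X^u,0}-\cQ^{-1}\cR^*\la$. The right side is a compact affine function of $(u,\la)$. Its range lies in a countable union of compact sets, which is meagre in the infinite-dimensional space $\cU$.
\qed

\section{Rigidity under a common noise}\label{sec4}

We use the standard identities
\begin{equation}\label{fub}
\EE^0\int_0^s\phi\,dW=0,\qquad\EE^0\int_0^s\phi\,dW^0=\int_0^s\EE^0\phi\,dW^0
\end{equation}
for square integrable $\phi$. In the first, $\phi$ is $\FF$-adapted. In the second, it need only be adapted to $\{\cF^1_T\vee\cF^0_s\}$, a filtration in which $W^0$ is still a Brownian motion. Both hold for simple integrands by independence and extend by the It\^o isometry.

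As in Section \ref{sec3}, differences of states with the same conditional mean on $[0,\tau]$ are exactly the solutions of
\begin{equation}\label{cvar}
d\xi=(A\xi+Bv)ds+(C\xi+Dv)dW+F\xi\,dW^0,\qquad\xi(0)=0,
\end{equation}
with $\bar\xi=0$ on $[0,\tau]$.

\medskip
{\em Proof of Theorem \ref{thmB}}: i) By (\ref{fub}), the martingale part of $\bar\xi$ is $\int\EE^0[F\xi]dW^0$. Hence $\bar\xi=0$ on $[0,\tau]$ implies
\begin{equation}\label{ckey}
\EE[e_1^\top F\xi]=0\qquad\text{a.e. on }[0,\tau].
\end{equation}
Define sets $\cB$ of coefficients $F$ by (\ref{bad}), using the solution of (\ref{cvar}) and the condition $\bar\xi=0$. The estimates (\ref{est}) hold with $F$ in place of $A$, so Lemma \ref{closed} holds with the same proof.

Suppose that $F$ is interior to $\cB$, and consider $F^j=F+\eta\sin(js)\mathbf 1_{(t,\tau]}e_1\zeta^\top\in\cB$, with corresponding solutions $\xi_j$. Put $\varphi_j=\EE[e_1^\top F\xi_j]$ and $\psi_j=\EE\langle\zeta,\xi_j\rangle$. By (\ref{ckey}), $\varphi_j+\eta\sin(js)\psi_j=0$ a.e. on $[t,\tau]$. Taking weak limits of the three integrands in (\ref{cvar}), we obtain as before limits $\varphi,\psi$ in $L^2(t,\tau)$, with $\psi$ continuous and $\psi(t)=1$. They satisfy $\int_t^\tau(\varphi^2+\eta^2\psi^2/2)ds=0$, which is impossible. Now apply Baire's theorem.

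ii) Let $\xi=X^u-X^{u'}$, and let $\si$ be its $dW$ coefficient. We use induction on $k$, the case $k=0$ being the hypothesis. Put $H=F^k$, and assume that $\EE^0[H(t)\xi(t)]=0$ for $t$ in a set $S$ of full measure in $[0,\tau]$. By Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions, a.e. $s<\tau$ satisfies
\[
\lim_{h\downarrow0}\frac1h\int_s^{s+h}\EE|\phi(t)-\phi(s)|^2dt=0\qquad\text{for }\phi=\si,\ F\xi,\ H.
\]
Fix such an $s$. For $t=s+h$, write $\Delta W$ and $\Delta W^0$ for the increments over $[s,t]$. Then
\[
\xi(t)=\xi(s)+\si(s)\Delta W+F(s)\xi(s)\Delta W^0+\Xi_h,\qquad\EE|\Xi_h|^2=o(h).
\]
Let $\eta$ be bounded and $\cF^0_s$-measurable. For $t\in S$ we have $\EE[\eta\,\Delta W^0H(t)\xi(t)]=0$. The increment $\Delta W^0$ is independent of $\cF^1_T\vee\cF^0_s$, and $\eta,H(t),\xi(s),\si(s),F(s),\Delta W$ are measurable with respect to this $\si$-field. Dividing by $h$, we get
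\[
0=\EE[\eta H(t)F(s)\xi(s)]+h^{-1}\EE[\eta\,\Delta W^0H(t)\Xi_h].
\]
The last term is at most $Kh^{-1/2}(\EE|\Xi_h|^2)^{1/2}=o(1)$ in norm. Let $t\downarrow s$ along a sequence in $S$ on which $H(t)\to H(s)$ in $L^2(\Omega)$. We obtain $\EE[\eta F(s)^{k+1}\xi(s)]=0$, which completes the induction.

When $n=1$, the products $\eta F(s)^k$ span a dense subspace of $L^2(\cF^0_s\vee\si(F(s)))$, because $F(s)$ is bounded. This gives the last assertion.
\qed

\section{The size of the extended Lagrange multiplier}\label{sec5}

In this section we consider (\ref{model}) under (H3). We first express $\cT_r(M)$ as a Rayleigh quotient. We then bound the quotient from above by a stability estimate, and from below by an explicit feedback. Up to the end of the proof of Theorem \ref{thmC}, constants do not depend on $M$ or $f$.

For a control $v$, the state with frozen mean $\al\equiv1$ is $X^v_\al=1+\xi$, where
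\begin{equation}\label{xi}
d\xi=v\,ds+c\,\xi\,dW^0,\qquad\xi(0)=0.
\end{equation}
Its cost is
\begin{equation}\label{expand}
\hat J_\al(v)=Tf_0+2\ell(v)+J_0(v),
\end{equation}
where
\[
\ell(v)=\EE\int_0^Tf(c)\xi\,ds,\qquad J_0(v)=\EE\int_0^T\big(f(c)\xi^2+v^2\big)ds.
\]
Since $\|\xi\|\le K\|v\|$, we have $\|v\|^2\le J_0(v)\le K\|v\|^2$. Define
\[
x_k=\EE^0[p_k(c)\xi],\qquad v_k=\EE^0[p_k(c)v],\qquad z_k=\EE^0[p_k(c)c\,\xi],
\]
and put $x_{-1}=0$. In particular $x_0=\bar X^v_\al-\al$. As $c(s)$ is independent of $\cF^0_T$, the variables $p_k(c(s))$ are conditionally orthonormal, and Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_kx_k^2\le\EE^0\xi^2,\qquad\sum_kz_k^2\le\EE^0\xi^2,\qquad\sum_kv_k^2\le\EE^0v^2.
\end{equation}
The recurrence in (H3), together with $a_{k+1}^2+b_k^2+a_k^2=\int y^2p_k^2\,d\nu\le1$, yields
\begin{equation}\label{z}
z_k=a_{k+1}x_{k+1}+b_kx_k+a_kx_{k-1},\qquad z_k^2\le x_{k+1}^2+x_k^2+x_{k-1}^2.
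\end{equation}
Finally, polynomials are dense in $L^2(\nu)$, so
\begin{equation}\label{ell}
\ell(v)=\sum_kf_k\int_0^T\EE x_k(s)\,ds.
\end{equation}

\begin{lemma}\label{moments}
For every $v\in\cU$ and $k\ge0$,
\begin{equation}\label{xk}
dx_k=\be_k\,ds+z_k\,dW^0,\qquad x_k(0)=0,\qquad\be_k=v_k-\ga_kx_k.
\end{equation}
Moreover, with $S_k^2=\sup_s\EE z_k(s)^2$,
\begin{equation}\label{apriori}
\sum_k\big((1+\ga_k^2)\|x_k\|^2+\|\be_k\|^2+S_k^2\big)\le K\|v\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $t\le s$, and let $\phi$ be square integrable and $\cF_t$-measurable. Conditioning on $\cF^1_t\vee\cF^0_T$ and using (H3), we get
\[
\EE^0[p_k(c(s))\phi]=e^{-\ga_k(s-t)}\EE^0[p_k(c(t))\phi].
\]
Multiply the integral form of (\ref{xi}) by $p_k(c(s))$ and apply (\ref{fub}). This gives
\[
x_k(s)=\int_0^se^{-\ga_k(s-t)}\big(v_k(t)dt+z_k(t)dW^0(t)\big),
\]
which is (\ref{xk}).

For $N\ge1$, let $w_k=\min(1+\ga_k,N)$. Apply It\^o's formula to $w_kx_k^2$ and use $2w_kx_kv_k\le v_k^2+w_k(1+\ga_k)x_k^2$. We obtain
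\[
w_k\EE x_k(s)^2+w_k\ga_k\int_0^s\EE x_k^2\,dt\le\|v_k\|^2+\int_0^sw_k\EE(x_k^2+z_k^2)\,dt.
\]
Put $U(s)=\sum_kw_k\EE x_k(s)^2$, which is bounded by (\ref{bessel}). Since $w_{k\pm1}\le Lw_k$, summation and (\ref{z}) give
\[
U(s)+\sum_kw_k\ga_k\int_0^s\EE x_k^2\,dt\le\|v\|^2+(2+2L)\int_0^sU\,dt.
\]
By Gronwall's inequality, and then by letting $N\to\infty$, we get $\sum_k\ga_k^2\|x_k\|^2\le K\|v\|^2$. With (\ref{bessel}), this bounds the first two terms of (\ref{apriori}). For the third, combine (\ref{z}) and (\ref{bessel}) with $\sup_s\EE x_k(s)^2\le2T\|\be_k\|^2+2\|z_k\|^2$.
\end{proof}

Suppose that $v$ is feasible, that is, $x_0=0$. If $x_{k-1}=x_k=0$, then $z_k=0$ by (\ref{xk}), and $x_{k+1}=0$ by (\ref{z}). Hence all $x_k$ vanish and $\ell(v)=0$. By (\ref{expand}), $u^*_\al=0$ and $\hat J_\al(u^*_\al)=Tf_0$. With $\cU_r=\{v\in\cU:x_0\in\II^r\}$, we therefore have
\begin{equation}\label{gap}
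\Gap(\Lambda)=\sup_{v\in\cU_r}\{-2\ell(v)-2\Lambda(x_0)-J_0(v)\}.
\end{equation}
For $r=0$ the supremum is attained at $u_{\al,\la}$ and equals $J_0(u_{\al,\la})\asymp\|u_{\al,\la}-u^*_\al\|^2$, as announced in Section \ref{sec2}.

Fix $r\ge0$ and $M\ge1$, and set $N_M(v)=J_0(v)+M^2\|x_0\|_r^2$ for $v\in\cU_r$.

\begin{lemma}\label{dual}
The infimum defining $\cT_r(M)$ is attained, and
\[
\cT_r(M)=\sup_{v\in\cU_r\setminus\{0\}}\frac{\ell(v)^2}{N_M(v)}.
\]
\end{lemma}

\begin{proof}
Call the right side $\Theta$. It is finite because $\ell$ is bounded on $\cU$. By (\ref{gap}) and $2\Lambda(x_0)\le|\Lambda|^2/M^2+M^2\|x_0\|_r^2$,
\[
\Gap(\Lambda)+|\Lambda|^2/M^2\ge\sup_{v\in\cU_r}\{-2\ell(v)-N_M(v)\}=\Theta.
\]
Conversely, give $\cU\times\II^r$ the squared norm $J_0(v)+M^2\|y\|_r^2$. On the subspace of pairs $(v,x_0)$, the functional $\ell$ has norm $\Theta^{1/2}$. By the Hahn--Banach and Riesz theorems, there is a pair $(w,y)$ such that
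\[
\ell(v)=J_0(w,v)+M^2\langle y,x_0\rangle_r\quad(v\in\cU_r),\qquad J_0(w)+M^2\|y\|_r^2=\Theta.
\]
Here $J_0(\cdot,\cdot)$ is the bilinear form of $J_0$. Take $\Lambda=-M^2\langle y,\cdot\rangle_r$. Then $\Gap(\Lambda)\le J_0(w)$ by (\ref{gap}), and $|\Lambda|^2/M^2=M^2\|y\|_r^2$.
\end{proof}

The next lemma passes from a process to its diffusion coefficient at the price of a square root.

\begin{lemma}\label{norris}
Let $y=\int_0^\cdot\be\,ds+\int_0^\cdot z\,dW^0$ with $\be,z\in\II^0$ and $\sup_s\EE z(s)^2\le S^2$. Then
\[
\|z\|^2\le2\|y\|(\|\be\|+S).
\]
\end{lemma}

\begin{proof}
For $h>0$, let $\phi(s)=\min\{1,(T-s)/h\}$. The function $\phi(s)\EE y(s)^2$ vanishes at $0$ and at $T$. Hence It\^o's formula gives
\[
\int_0^T\phi\,\EE z^2ds=-\int_0^T\big(\phi'\,\EE y^2+2\phi\,\EE[y\be]\big)ds\le h^{-1}\|y\|^2+2\|y\|\|\be\|.
\]
Also $\int_0^T(1-\phi)\EE z^2ds\le hS^2$. Add the two bounds and take the infimum over $h$.
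\end{proof}

Put $\ka_k=M$ for $0\le k\le r$, and $\ka_k=M^{2^{r-k}}$ for $k\ge r$. This sequence is nonincreasing, lies in $[1,M]$, and satisfies $\ka_{k+1}^2=\ka_k$ for $k\ge r$.

\begin{lemma}\label{upper}
For every $v\in\cU_r$, we have $\sum_k(\ka_k+\ga_k)^2\|x_k\|^2\le KN_M(v)$.
\end{lemma}

\begin{proof}
We first claim that $\|x_k\|_{r-k}\le K\|x_0\|_r$ for $k\le r$. Suppose that this holds up to an index $k<r$. The diffusion coefficient of $x_k$ then satisfies $\|z_k\|_{r-k-1}\le K\|x_0\|_r$. Solving (\ref{z}) for $x_{k+1}$ gives the claim for $k+1$.

Now let $\Sigma=\sum_k\ka_k^2\|x_k\|^2$, which is finite since $\ka_k\le M$. By the claim,
\[
\Sigma\le KM^2\|x_0\|_r^2+\sum_{k\ge r}\ka_k\|x_{k+1}\|^2.
\]
Using (\ref{z}), the monotonicity of $\ka_k$, Lemma \ref{norris} and (\ref{apriori}), we find
\begin{align*}
\sum_{k\ge r}\ka_k\|x_{k+1}\|^2
&\le\frac3{a^2}\sum_{k\ge0}\ka_k\big(\|z_k\|^2+\|x_k\|^2+\|x_{k-1}\|^2\big)\\
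&\le\frac6{a^2}\sum_{k\ge0}\ka_k\|x_k\|\big(\|\be_k\|+S_k+\|x_k\|\big)\le K\Sigma^{1/2}\|v\|.
\end{align*}
Thus $\Sigma\le KN_M(v)$. The terms with $\ga_k$ are bounded by (\ref{apriori}).
\end{proof}

We now show that none of the successive square roots can be avoided. The construction damps $x_k$ at the rate $\ka_k$, which is the square of the rate used for $x_{k+1}$.

\begin{lemma}\label{lower}
There is $v\in\cU_r$ with $N_M(v)\le K\Phi_r(M)$ and $\ell(v)\ge K^{-1}\Phi_r(M)$.
\end{lemma}

\begin{proof}
Let $g_k=f_k/(\ka_k+\ga_k)$, so that $\Phi:=\Phi_r(M)=\sum_{k\ge r}g_k^2$. In (\ref{xi}), use the feedback
\[
v(s)=\sum_{k\ge r}\big(g_k-\ka_kx_k(s)\big)p_k(c(s)).
\]
By (\ref{bessel}), this is an affine function of $\xi(s)$ with Lipschitz constant at most $M$ in $L^2(\Omega)$. Picard iteration therefore gives a solution with $v\in\cU$. For this control, $v_k=g_k-\ka_kx_k$ when $k\ge r$, and $v_k=0$ when $k<r$.

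For $k\ge r$ we have $2\ka_kx_kv_k\le2g_k^2-\frac32\ka_k^2x_k^2$. By (\ref{z}), and since $\ka_{k-1}=\ka_k^2$ for $k>r$,
\[
\sum_k\ka_kz_k^2\le\sum_{k>r}\ka_k^2x_k^2+3\sum_k\ka_kx_k^2.
\]
Put $V(s)=\sum_k\ka_k\EE x_k(s)^2$. Apply It\^o's formula to each $\ka_kx_k^2$, drop the nonpositive term containing $\ga_k$, and sum. We obtain
\[
V(s)+\frac12\sum_{k\ge r}\ka_k^2\int_0^s\EE x_k^2\,dt\le2T\Phi+3\int_0^sV\,dt.
\]
Gronwall's inequality gives $\sum_{k\ge r}\ka_k^2\|x_k\|^2\le K\Phi$. In particular,
\begin{equation}\label{low1}
\|v\|^2\le K\Phi,\qquad M^2\|x_r\|^2\le K\Phi.
\end{equation}

For $k<r$, we have $dx_k=-\ga_kx_k\,ds+z_k\,dW^0$. By (\ref{z}), this is a finite linear system with zero initial value, forced only by $x_r$. Hence $\|x_k\|\le K\|x_r\|$ for $k\le r$. The drift and diffusion of $x_k$, $k<r$, are linear combinations of $x_{k-1},x_k,x_{k+1}$. Induction on $i$ therefore gives $\|x_k\|_i\le K\|x_r\|$ whenever $k+i\le r$. Thus $v\in\cU_r$ and $\|x_0\|_r\le K\|x_r\|$. With (\ref{low1}), this proves $N_M(v)\le K\Phi$.

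Finally, take expectations in (\ref{xk}). We get $\EE x_k=0$ for $k<r$, and
\[
\EE x_k(s)=\frac{g_k}{\ka_k+\ga_k}\big(1-e^{-(\ka_k+\ga_k)s}\big),\qquad k\ge r.
\]
Since $\ka_k+\ga_k\ge1$, formula (\ref{ell}) yields $\ell(v)\ge\Phi\int_0^T(1-e^{-s})ds$.
\end{proof}

{\em Proof of Theorem \ref{thmC}}: We have already shown that $u^*_\al=0$. The lower bound in (\ref{two}) follows from Lemmas \ref{dual} and \ref{lower}. For $v\in\cU_r$, formula (\ref{ell}), the Cauchy--Schwarz inequality and Lemma \ref{upper} give
\[
\ell(v)^2\le KN_M(v)\sum_{k\ge0}\frac{f_k^2}{(\ka_k+\ga_k)^2}.
\]
By Lemma \ref{dual}, this implies the upper bound.
\qed

\medskip
{\em Proof of Corollary \ref{corC}}: i) If $f$ has degree at most $r$, then (\ref{ell}) and the first claim in the proof of Lemma \ref{upper} give $|\ell(v)|\le K\|x_0\|_r$ on $\cU_r$. By the Hahn--Banach theorem, $\ell(v)=-\Lambda(x_0)$ for some $\Lambda$, and its gap is zero by (\ref{gap}). Conversely, a multiplier with zero gap gives $\cT_r(M)=O(M^{-2})$. By (\ref{two}), this forces $f_k=0$ for $k>r$.

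For the other parts we use two relations, valid for $M,N\ge1$:
\begin{equation}\label{transfer}
\cE_r(M)\ge\cT_r(N)-\frac{M^2}{N^2},\qquad
\cE_r(M)\le\cT_r(N)\ \text{ if }\ N^2\cT_r(N)\le M^2.
\end{equation}
The first follows from the definitions. The second holds because the minimizer for $\cT_r(N)$ has $|\Lambda|^2\le N^2\cT_r(N)$.

ii) By dominated convergence in (\ref{two}), $\cT_r(M)\to0$. Hence, for large $M$,
\begin{equation}\label{slow}
\cT_r(M^2)-M^{-2}\le\cE_r(M)\le\cT_r(M),
\end{equation}
and in particular $\cE_r(M)\to0$. Let $d>r$ with $f_d\ne0$, and put $\theta=2^{r-d}$. Then $\cT_r(N)\ge K^{-1}N^{-2\theta}$. Take $N=tM^{1/(1-\theta)}$ in (\ref{transfer}), with $t$ a large constant. This gives
\[
\cE_r(M)\ge K^{-1}M^{-2\theta/(1-\theta)}=K^{-1}M^{-2/(2^{d-r}-1)}.
\]
If $f$ is not a polynomial, $d$ can be taken arbitrarily large. If $f$ has degree $d$, then also $\cT_r(N)\le KN^{-2\theta}$, and the same choice of $N$ with a small constant $t$ gives the matching upper bound.

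For iii) and iv), it suffices by (\ref{two}) and (\ref{slow}) to prove the stated rates for $\Phi_r$. Let $j=r+\lfloor\log_2\log_2M\rfloor$. Then
\[
1\le\ka_k\le4\quad(k\ge j),\qquad\ka_k\ge2^{2^{j-k}}\quad(r\le k<j).
\]

iii) The expansion of the Poisson kernel gives $f_0=1/3$ and $f_k=\frac{\sqrt2}3\,2^{-k}$ for $k\ge1$. Thus
\[
\frac{4^{-j}}{K(4+\ga_j)^2}\le\Phi_r(M)\le K4^{-j}\Big(1+\sum_{i\ge1}4^{\,i-2^i}\Big).
\]
Since $4^{-j}\asymp(\log M)^{-2}$ and $\ga_j=\rho^2j^2/2$, the assertion follows.

iv) Here $f_k=\sqrt2\sin(k\pi/2)/(\pi k)$ for $k\ge1$, and $\sum_kf_k^2\le1$. Thus
\[
\sum_{k\ge j}\frac{f_k^2}{(4+\ga_k)^2}\le\Phi_r(M)\le\sum_{k\ge j/2}\frac{f_k^2}{(1+\ga_k)^2}+4^{-2^{j/2}}.
\]
Both sides have order $j^{-1}$ if $\rho=0$, and order $j^{-5}$ if $\rho=1$. Finally, $j\asymp\log\log M$.
\qed

\begin{remark}\label{parents}
Both the conditioning and the variation of the exposure are needed. Replace $\bar X$ by $\EE X$ in (\ref{model}) and in the constraint, and write $Q=f(c)$. The feasible controls are then those with $\EE u=0$. Let $(X,u)$ be the constrained optimum, and solve the mean-field backward equation
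\[
dY=-(cZ^0+QX+\la)ds+Z\,dW+Z^0dW^0,\qquad Y(T)=0,
\]
with $\la=-\EE[cZ^0+QX]$. Then $\EE Y=0$. The gradient of $J_\al(\cdot,\la)$ at $u$ is $2(u+Y)$. It is orthogonal to all feasible directions and is itself one of them, so it vanishes. Hence $\la$ is an ELM.

Alternatively, keep the conditional constraint and the random $Q$, but replace $c$ in the dynamics by a constant. The feasible controls are those with $\bar u=0$. With $\la=-\EE^0[QX]$ we get $d\bar Y=-c\bar Z^0ds+\bar Z^0dW^0$ and $\bar Y(T)=0$. So $\bar Y=0$, and the same argument shows that $\la$ is an ELM.
\end{remark}

\section{Conclusion}\label{sec6}

We have identified two limits of the approach that freezes the mean. Under (H1) and (H2) alone, the solutions of the inner problem have no special structure, since they can be all of $\cU$. Theorem \ref{thmA} says exactly which control matrices $B$ permit rigidity. For the conditional problem with coefficients that are not adapted to the common noise, the inner problem can lack a multiplier of any finite order, even for a scalar state, analytic coefficients and a constant prescribed mean. When the holding cost is a step function of a static exposure as in (\ref{cos}), the least norm of a multiplier with gap at most $\ep$ lies between $\exp\exp(1/(K\ep))$ and $\exp\exp(K/\ep)$ for small $\ep$.

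Our conditional results assume that the common noise is Brownian and that its coefficient contains no control. We have not treated controlled common noise, or the Markov chain setting of \cite{MWY}. The results also place no lower bound on methods that solve the optimality system directly.

\end{document}
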